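\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{On the distance from randomly weighted regular graphs to the semi-circle law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Goldmakher, Khoury, Miller and Ninsuwan asked which i.i.d.\ edge weights give large random $d$-regular graphs a semi-circular limiting spectral distribution. They found that the natural candidate misses the eighth moment by an amount of order $1/d^2$. We show that no choice of weights avoids an error of this order. Over all weight distributions, which may depend on $d$ and need not have any moments, the infimum of the Kolmogorov distance to the semi-circle is positive for every $d\ge2$ and is asymptotic to $1/(4\pi d^2)$ as $d\to\infty$. We determine exactly which sequences of weights are asymptotically optimal. For symmetric i.i.d.\ weights, changing the graph cannot improve the order either: on every finite simple $d$-regular graph, the expected spectral distribution is at Kolmogorov distance at least $(4+\pi-o(1))/(32\pi d^2)$ from the semi-circle.
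\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

By a theorem of McKay \cite{McK}, the eigenvalues of a large $d$-regular graph with few short cycles follow Kesten's measure. After rescaling, this measure differs from Wigner's semi-circle by an amount of order $1/d$. One may try to remove the difference by placing independent random weights on the edges. A weight distribution $\w$ leads to a new limiting spectral distribution $T_d\w$, and the question which motivated Goldmakher, Khoury, Miller and Ninsuwan \cite{GKMN} was how to choose $\w$ so that $T_d\w$ is a semi-circle.

Their candidate was the \emph{eigendistribution}, the weight distribution with finite moments which $T_d$ merely rescales. They showed that its first seven moments are semi-circular, that each later moment is semi-circular up to $O(1/d^2)$, and that the error in the eighth moment has exactly this order. This leaves open whether other weights do better. We are free to choose a whole distribution, and to choose it anew for each $d$. Moreover, a mismatch of moments does not show that two measures are far apart, since a very small proportion of large weights changes the moments while hardly moving the measure. In this paper we solve the optimization problem over all weights, asymptotically in $d$. We use the following notation.

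\begin{itemize}
\item $\sigma$: The semi-circle distribution on $[-2,2]$. Its first even moments are $1,2,5,14$. As we allow all weights, fixing the scale of $\sigma$ loses nothing.

\item $\w$, $w$, $X$: Any probability distribution on $\R$, a random variable drawn from it, and $X=w^2$. The relevant weights have size about $d^{-1/2}$.

\item $t_j$, $h$: The truncated moments $t_j=d\,\E[X^j;X\le1]$, and $h=d\,\PP(X>1)$.

\item $G$, $H$, $\mu_{G,\w}$: A simple $d$-regular graph on $N$ vertices, the symmetric matrix obtained by giving its edges independent weights drawn from $\w$, and the expected empirical spectral distribution of $H$.

\item $T_d\w$: The weak limit of $\mu_{G,\w}$ along $d$-regular graphs with $N\to\infty$ and $o(N)$ cycles of each length. It exists for every $\w$; see \S\ref{sec:prelim}.

\item $\nu_G$, $r_j$: The empirical spectral distribution of $A/d$, where $A$ is the unweighted adjacency matrix of $G$, and its moments $r_j=\int x^j\dd\nu_G$. Thus $r_j$ is the average return probability of simple random walk after $j$ steps. We have $r_2=1/d$ and $(2d-1)/d^3\le r_4\le 1/d$.

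\item $K(\mu)$: The Kolmogorov distance $\sup_x|\mu((x,\infty))-\sigma((x,\infty))|$.

\item $L(\mu)$: The supremum of $|\int f\dd(\mu-\sigma)|$ over all $f$ whose Lipschitz constant and total variation are both at most $1$. It is at most $K(\mu)$, and also at most the $L^1$-Wasserstein distance from $\mu$ to $\sigma$.
\end{itemize}

\begin{thm}\label{thm:main}
For every $d\ge2$ we have $\inf_\w K(T_d\w)>0$, and as $d\to\infty$
\begin{equation}
\inf_{\w}K(T_d\w)\ =\ \frac{1+o(1)}{4\pi d^2}.
\end{equation}
A sequence of weight distributions $\w=\w_d$ satisfies $K(T_d\w)\sim1/(4\pi d^2)$ if and only if
\begin{equation}\label{eq:opt}
t_1=1+o(d^{-2}),\quad t_2=\frac2d+o(d^{-2}),\quad t_3=\frac5{d^2}+o(d^{-2}),\quad t_4+h=o(d^{-2}).
\end{equation}
\end{thm}

Condition \eqref{eq:opt} holds for $w=\xi/\sqrt d$ whenever $\xi$ has second, fourth and sixth moments $1,2,5$ and an eighth moment bounded in $d$. Examples are a semi-circular $\xi$, and the variable taking the two values $(\sqrt5\pm1)/2$ with probabilities $(5\mp\sqrt5)/10$. Another is the eigendistribution of variance $1$, whose eighth moment is $14+2/(d^2+d+1)$ by \cite[Theorem 1.2]{GKMN}. Hence the eigendistribution is itself at Kolmogorov distance $(1+o(1))/(4\pi d^2)$ from $\sigma$, and no weights improve on it even by a constant factor.

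The obstruction persists on graphs which are not tree-like.

\begin{thm}\label{thm:graphs}
As $d\to\infty$, uniformly over all finite simple $d$-regular graphs $G$ and all weight distributions $\w$ which are symmetric about $0$,
\begin{equation}\label{eq:graphs}
K(\mu_{G,\w})\ \ge\ \frac{1-o(1)}{8\pi}\int\arctan(x^4)\dd\nu_G(x)\ \ge\ \frac{4+\pi-o(1)}{32\pi d^2}.
\end{equation}
Further, there is an absolute constant $c>0$ such that $L(\mu_{G,\w})\ge c\,r_4\ge c/d^2$ for all such $G$ and $\w$ once $d$ is large.
\end{thm}

The constant in \eqref{eq:graphs} is more than $89\%$ of $1/(4\pi)$; we do not know whether it is sharp. The bound on $L$ shows that the error is visible to Lipschitz test functions, so it is not an effect of atoms. The theorem covers Wigner matrices and periodic band matrices with zero diagonal and symmetric i.i.d.\ entries, for which $r_4$ has order $1/d$. Identical distribution of the weights is essential: semi-circular weights on a perfect matching, with zeros elsewhere, give $\sigma$ exactly.

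Both lower bounds come from a positivity property. Define the Chebyshev polynomials by $P_n(2\cos\theta)=2\cos n\theta$. For symmetric weights with $X\le1$ whose spectral distribution is close to $\sigma$, we show in Lemma \ref{lem:cheb} that to leading order
\[
\int P_{2j}\dd(\mu_{G,\w}-\sigma)\ \approx\ t_j+r_j\qquad(j\ge4).
\]
Large weights and returns of the random walk thus enter in the same way. At $j=4$ the weights can only add to $r_4$, which is about $2/d^2$ even on a tree. We construct a bounded test function which retains this positivity for weights of any size.

The closest earlier work, apart from \cite{GKMN}, expands the moments or the Stieltjes transform of a given ensemble. The $1/N$ correction for Wigner matrices was found by Khorunzhy, Khoruzhenko and Pastur \cite{KKP}, and by counting walks by Enriquez and M\'enard \cite{EM2}. Expansions in the inverse degree for unweighted sparse graphs are given in \cite{EM1,HP}, and Sodin \cite{So} uses Chebyshev polynomials to study the average spectral measure of band matrices. For weighted regular graphs, Male and P\'ech\'e \cite{MP} prove the semi-circle law when the degree grows, and Lee and Nam \cite{LN} study the extreme eigenvalues. We know of no earlier lower bound which holds uniformly over the weights, and of no earlier $O(1/d^2)$ bound for the distribution function of $T_d\w$.

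In \S\ref{sec:prelim} we count the closed walks we need. In \S\ref{sec:upper} we find the distribution function of $T_d\w$ under \eqref{eq:opt}, and in \S\ref{sec:lower} we prove the two theorems.

\section{Combinatorial Preliminaries}\label{sec:prelim}

For bounded weights, the moment computation of \cite[\S2]{GKMN} shows that $T_d\w$ exists and is the expected spectral measure at the root of the weighted $d$-regular tree. It is symmetric and depends only on the law of $X$.

To treat general weights we use the rank inequality \cite[Theorem A.43]{BS}: the empirical distribution functions of two symmetric $N\times N$ matrices differ by at most $1/N$ times the rank of their difference. For any coupling of $w\sim\w$ and $w'\sim\w'$ this gives
\begin{equation}\label{eq:rank}
\sup_x\big|\mu_{G,\w}((x,\infty))-\mu_{G,\w'}((x,\infty))\big|\ \le\ d\,\PP(w\ne w').
\end{equation}
By truncation, $T_d\w$ therefore exists for all $\w$, depends only on the law of $X$, and also satisfies \eqref{eq:rank}. Note too that $K$ is continuous under weak convergence, because $\sigma$ has a bounded density.

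\subsection{The first eight moments}

We begin with fixed $d$, where the obstruction can be seen by hand.

\begin{lem}[No Exact Solution]\label{lem:exact}
For every $d\ge2$ we have $\inf_\w K(T_d\w)>0$.
\end{lem}

\begin{proof}
Suppose that $K(T_d\w)\to0$ along a sequence of weights. Any set of $n$ edges of $G$ contains an induced matching with at least $n/(2d^2)$ edges. By interlacing, $\mu_{G,\w}([3,\infty))\ge\PP(|w|>3)/(4d)$, and the same bound holds for $T_d\w$. So $\PP(|w|>3)\to0$, and by \eqref{eq:rank} we may assume that $|w|\le3$. The moments $M_n$ of $T_d\w$ then converge to those of $\sigma$. With $y_j=\E(dX)^j$, the formulas of \cite[\S2]{GKMN} read
\begin{align*}
M_2&=y_1,\qquad dM_4=y_2+2(d-1)y_1^2,\\
d^2M_6&=y_3+(d-1)\big[6y_2y_1+(5d-7)y_1^3\big],\\
d^3M_8&=y_4+(d-1)\big[8y_3y_1+6y_2^2+(28d-40)y_2y_1^2+(14d^2-42d+32)y_1^4\big].
\end{align*}
Solving in turn gives $(y_1,y_2,y_3,y_4)\to(1,2,5,16-2d)$. The Cauchy--Schwarz inequality $y_3^2\le y_2y_4$ then yields $25\le32-4d$, which is false.
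\end{proof}

\subsection{Counting walks by shape}

For the rest of this section $\w$ is symmetric, $X\le1$ and $t_1\le2$. Implied constants depend only on the length of the walks. Expanding the trace writes each moment of $\mu_{G,\w}$ as $1/N$ times a sum over closed walks. A walk contributes only if it is \emph{even}, meaning that it crosses each of its edges $e$ an even number $2n_e$ of times. Its contribution is then $\prod_e(t_{n_e}/d)$. The \emph{shape} of a walk is its class under relabeling of the vertices. The shapes which trace out a tree are the closed acyclic path patterns of \cite{GKMN}.

\begin{lem}[Wigner's Law at a Vertex]\label{lem:wigner}
Let $d\to\infty$, $t_1\to t$ and $t_2\to0$. Then the spectral measure of $H$ at a vertex $i$ converges weakly in probability to the centered semi-circle of variance $t$, uniformly in $G$ and $i$.
\end{lem}

\begin{proof}
A shape with $v$ vertices has at most $d^{v-1}$ realizations starting at $i$. If it is a tree, it has $(1+O(1/d))d^{v-1}$ of them. Since $t_j\le t_2$ for $j\ge2$, only trees with every edge crossed twice survive in $\E(H^n)_{ii}$. These walks are the tours of plane trees, and give the semi-circular moments. In $\E[((H^n)_{ii})^2]$ the surviving shapes are the tours of length $2n$ which are at the root at time $n$, and these are pairs of tours of length $n$. Hence the variance of $(H^n)_{ii}$ tends to $0$.
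\end{proof}

Two families of shapes give the first corrections. Counts of this kind appear, in terms of generating functions, in \cite{EM1,EM2}.

\begin{lem}[Counting Walks with a Core]\label{lem:core}
Each of the following families contains exactly $\binom{2k}{k-j}$ shapes of length $2k$:
\begin{enumerate}
\item for $j\ge2$, trees in which one edge is crossed $2j$ times and all other edges twice;
\item for $j\ge3$, graphs with a unique cycle, of length $j$, in which every edge is crossed twice and the walk winds twice around the cycle.
\end{enumerate}
\end{lem}

\begin{proof}
Call the $2j$ steps on the special edge or on the cycle the \emph{core steps}. In a shape which begins with a core step, each core step is followed by the tour of a plane tree, possibly with no edges. These $2j$ plane trees determine the shape, and are arbitrary subject to having $k-j$ edges in total. If $C(y)$ is the Catalan generating function, the number of such shapes is
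\[
[y^{k-j}]\,C(y)^{2j}\ =\ \frac jk\binom{2k}{k-j}.
\]
By cyclic rotation, shapes with a marked core step correspond to pairs consisting of a shape which begins with a core step and one of $2k$ shifts. We therefore multiply by $2k/2j$.
\end{proof}

For example, $k=4$ and $j=2,3$ give the coefficients $28$ and $8$ in the formula for $M_8$.

\subsection{The contribution of cycles}

Let $Nd^jq_j$ be the number of closed walks of length $j\ge3$ in $G$ with $j$ distinct vertices, and put $q=r_3+r_4$. As $\nu_G$ is supported in $[-1,1]$, we have $0\le q_j\le r_j\le q$ for all $j\ge3$. By placing a cycle first and then the remaining vertices one at a time, we see that
\begin{equation}\label{eq:embed}
\text{a shape with $v$ vertices which contains a cycle has at most $Nqd^v$ realizations.}
\end{equation}

\begin{lem}[Comparison with the Tree]\label{lem:cycles}
We have
\[
\int x^{2k}\dd(\mu_{G,\w}-T_d\w)\ =\ t_1^k\sum_{j=3}^k\binom{2k}{k-j}q_j+O\big(q\,(t_2+1/d)\big).
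\]
Moreover $q_3=r_3$, $q_4=r_4-2/d^2+1/d^3$, and $q_j=r_j+O(q/d+d^{-3})$ for $j\ge5$.
\end{lem}

\begin{proof}
By \eqref{eq:embed}, even walks whose graph has more edges than vertices contribute $O(q/d)$. Those which contain a cycle and cross some edge at least four times contribute $O(qt_2)$.

Call a closed walk \emph{contractible} if its lift to the universal cover is closed. The contractible walks from a given vertex correspond bijectively to the closed walks from the root of the $d$-regular tree. A walk and its lift contribute equally unless two edges of the lift have the same image. In that case the walk contains a cycle and crosses some edge at least four times. Its lift contributes no more than it does, since $\E X^a\,\E X^b\le\E X^{a+b}$. So the contractible walks give the moment of $T_d\w$, up to $O(qt_2)$.

It remains to consider non-contractible walks whose graph has a unique cycle and which cross each edge twice. Their winding number is $\pm2$, so they form the second family of Lemma \ref{lem:core}. Each such shape with a $j$-cycle has $Nq_jd^k(1+O(1/d))$ realizations, and each realization contributes $(t_1/d)^k$. This proves the first claim.

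Closed walks of length $3$ are cycles, and at each vertex exactly $2d^2-d$ closed walks of length $4$ are not cycles. For $j\ge5$, the closed walks of length $j$ with fewer than $j$ vertices which contain a cycle contribute $O(q/d)$ to $r_j$, by \eqref{eq:embed}. Those which trace out a tree exist only for even $j\ge6$, and contribute $O(d^{-j/2})$.
\end{proof}

\section{The optimal weights}\label{sec:upper}

Our goal in this section is the following expansion.

\begin{prop}\label{prop:upper}
Suppose that \eqref{eq:opt} holds, and let $\mu=T_d\w$. Then, uniformly in $x$,
\[
\mu((x,\infty))-\sigma((x,\infty))\ =\
\begin{cases}
\dfrac{\sin8\theta}{4\pi d^2}+o(d^{-2})&\text{if }x=2\cos\theta,\ 0\le\theta\le\pi,\\[2mm]
o(d^{-2})&\text{if }|x|>2.
\end{cases}
\]
\end{prop}

Moments of fixed order cannot give this precision, so we study the resolvent at distance $d^{-3}$ from the real axis. Choose $\delta\to0$ so slowly that $\delta\ge d^{-1/2}$ and $t_4/\delta^4=o(d^{-2})$. Then $d\,\PP(X>\delta)=o(d^{-2})$. Replacing the weights with $X>\delta$ by $0$ preserves \eqref{eq:opt}, so by \eqref{eq:rank} we may assume throughout this section that $X\le\delta$.

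Let $\mathcal D=\{z=x+i\eta:|x|\le3,\ d^{-3}\le\eta\le4\}$. Write $s(z)=\int(z-y)^{-1}\dd\mu(y)$, and let $m(z)$ be the same transform of $\sigma$. Then $m+1/m=z$, and $m$ maps the upper half-plane onto the lower half of the unit disc. With $\lambda=1/m-m$ we have
\[
\lambda^2=z^2-4,\qquad m'=-m/\lambda,\qquad zf-1-f^2=(f-m)(1/m-f)\quad\text{for all }f.
\]
Let $g$ be the diagonal entry of $(z-H)^{-1}$ at the root of the weighted tree in which every vertex has $d-1$ children. Let $R$ be the corresponding entry for the $d$-regular tree, so that $s=\E R$. The Schur complement formula gives the usual recursion (see for example \cite{BL})
\begin{equation}\label{eq:rec}
g=\frac1{z-S},\qquad S=\sum_{i=1}^{d-1}X_ig_i,\qquad R=\frac1{z-S-X_dg_d},
\end{equation}
where the $X_i$ and $g_i$ are independent copies of $X$ and $g$. Put $\gamma_j=\E g^j$ and $\gamma=\gamma_1$. On $\mathcal D$ we always have $|g|,|R|\le d^3$ and $|S|\le d^4$.

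\begin{lem}[Stability]\label{lem:stab}
Let $f$ be continuous on a segment $\{x+i\eta:\eta_1\le\eta\le4\}$ in $\mathcal D$, with $|f(x+4i)|\le1/4$. If $|zf-1-f^2|\le\omega\le1$ on the segment, then $|f-m|\le3\sqrt\omega$ there.
\end{lem}

\begin{proof}
At each point $f$ is within $\sqrt\omega$ of $m$ or of $1/m$. At $\eta=4$ the first alternative holds, as $|1/m|\ge4$. The distance $|\lambda|$ between $m$ and $1/m$ increases with $\eta$. On the upper part of the segment, where $|\lambda|>2\sqrt\omega$, the alternatives are exclusive, so the first persists by continuity. On the rest, either alternative gives the claim.
\end{proof}

The next proof repeatedly halves $\eta$, a device from proofs of local semi-circle laws such as \cite{BKY}.

\begin{lem}[Concentration]\label{lem:conc}
For large $d$ and each $z\in\mathcal D$, we have $g=m+O(\delta^{1/4})$ outside an event of probability at most $d^{-90}$. The implied constant is absolute.
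\end{lem}

\begin{proof}
Fix $x$ and put $\Pi(\eta)=d^{-100}\eta^{-3}$. The bound
\begin{equation}\label{eq:ind}
\PP\big(|g(x+i\eta)|>2\big)\ \le\ \Pi(\eta)
\end{equation}
is trivial for $\eta\ge1/2$. Assume that it holds for all $\eta\ge2\eta_1$, where $d^{-3}\le\eta_1\le1/2$. It suffices to prove \eqref{eq:ind} and the lemma for $\eta_1\le\eta\le4$, with constants independent of $\eta_1$.

As $g$ is a Stieltjes transform, $|\partial_\eta g|\le|g|/\eta$, and so $\eta|g|$ is non-decreasing in $\eta$. The inductive hypothesis therefore gives, for $\eta\ge\eta_1$,
\begin{equation}\label{eq:gtail}
\PP(|g|>2y)\ \le\ \Pi(y\eta)\ =\ y^{-3}\,\Pi(\eta)\qquad(y\ge2).
\end{equation}
Let $S'=\sum_{i<d}X_ig_i1_{|g_i|\le4}$. We discard three events.
\begin{itemize}
\item At least two of the $|g_i|$ exceed $4$. This has probability at most $d^2\Pi(\eta)^2$.

\item Some $X_i|g_i|$ exceeds $\sqrt\delta$. By \eqref{eq:gtail} with $y=\sqrt\delta/(2X_i)\ge2$, this has probability at most $8t_3\delta^{-3/2}\Pi(\eta)=O(d^{-5/4})\Pi(\eta)$.

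\item $|S'-\E S'|>2\sqrt\delta$. By Bennett's inequality \cite{Be}, a sum of independent centered real variables, each bounded by $M$ and with total variance at most $v$, exceeds $y$ with probability at most $(ev/(My))^{y/M}$. We apply this to the real and imaginary parts, with $M=8\delta$, $v=16t_2$ and $y=\sqrt\delta$. The probability is at most $4(Cd^{-1/4})^{1/(8\sqrt\delta)}$, which decays faster than any power of $d$.
\end{itemize}
For large $d$ the total probability is at most $\Pi(\eta)\le d^{-91}$. By \eqref{eq:gtail} we have $\E|g|\le5$ and $\E S'=\gamma+O(1/d)$. Thus $|S-\gamma|\le4\sqrt\delta$ outside the three events. Taking expectations in $g(z-S)=1$ gives
\[
z\gamma-1-\gamma^2\ =\ \E[g(S-\gamma)]\ =\ O(\sqrt\delta),
\]
and Lemma \ref{lem:stab} yields $\gamma=m+O(\delta^{1/4})$. Outside the three events, then, $1/g=z-S=1/m+O(\delta^{1/4})$. Since $|m|<1$, this gives $g=m+O(\delta^{1/4})$ and $|g|\le2$.
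\end{proof}

\begin{lem}[Self-Consistent Equation]\label{lem:sce}
Uniformly on $\mathcal D$,
\[
zs-1-s^2\ =\ \frac{2m^8}{d^2}+o(d^{-2}).
\]
\end{lem}

\begin{proof}
Write $X=X_d$ and $\tilde g=g_d$, so that $X$, $g$ and $\tilde g$ are independent. By \eqref{eq:rec} we have $R=g/(1-Xg\tilde g)$ and $zR-1=\sum_{i\le d}X_ig_iR$. Also $|1-Xg\tilde g|^{-1}=|1+X\tilde gR|\le2d^6$. Every random quantity below is thus $O(d^{40})$, and the exceptional events of Lemma \ref{lem:conc} are negligible. In particular $\gamma_j=m^j+o(1)$ for $j\le3$. Expanding the geometric series,
\begin{align}
zs-1&=d\,\E\frac{Xg\tilde g}{1-Xg\tilde g}=t_1\gamma^2+t_2\gamma_2^2+t_3\gamma_3^2+o(d^{-2}),\label{eq:E1}\\
s&=\E\frac{g}{1-Xg\tilde g}=\gamma+\frac{t_1}d\gamma_2\gamma+\frac{t_2}d\gamma_3\gamma_2+O(d^{-3}).\label{eq:E2}
\end{align}

We need $\gamma_2-\gamma^2$ to first order. Let $\zeta=S-\E S$ and $g_0=1/(z-\E S)=m+o(1)$. Then $g=g_0+g_0^2\zeta+g_0^2g\zeta^2$. By independence, $\E|\zeta|^2=O(1/d)$ and $\E|\zeta|^4=O(t_2^2+t_4)=O(d^{-2})$, while
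\[
\E\zeta^2=\Big(1-\frac1d\Big)\Big(t_2\gamma_2-\frac{t_1^2\gamma^2}d\Big)=\frac{m^2+o(1)}d.
\]
Hence $\gamma_2-\gamma^2=g_0^4\,\E\zeta^2+O(d^{-3/2})=(m^6+o(1))/d$. Now \eqref{eq:E2} becomes
\[
s=\gamma+\frac{\gamma^3}d+\frac{2m^5+m^7}{d^2}+o(d^{-2}).
\]
Squaring this, and substituting for $\gamma_2$ in \eqref{eq:E1}, we obtain
\begin{align*}
s^2&=\gamma^2+\frac{2\gamma^4}d+\frac{5m^6+2m^8}{d^2}+o(d^{-2}),\\
zs-1&=\gamma^2+\frac{2\gamma^4}d+\frac{5m^6+4m^8}{d^2}+o(d^{-2}).
\end{align*}
Subtracting completes the proof.
\end{proof}

The cancellation of the terms $2\gamma^4/d$ is the analytic form of the Serendipitous Correspondence of \cite{GKMN}. From now on we write
\[
a_z(y)\ =\ \arg(z-y)\in(0,\pi).
\]
This is an increasing Lipschitz function of $y\in\R$, with total variation $\pi$.

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Let $\Delta=s-m$, so that $\Delta(\lambda-\Delta)=zs-1-s^2$. Lemmas \ref{lem:stab} and \ref{lem:sce} give $\Delta=O(1/d)$, and hence $\Delta=O(d^{-2}/|\lambda|)$. Together these imply $\Delta^2=O(d^{-5/2}|\lambda|^{-1/2})$. As $|\lambda|\ge\sqrt\eta$, we find that uniformly on $\mathcal D$
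\[
\Delta\ =\ \frac{2m^8}{d^2\lambda}+o(d^{-2})\,\eta^{-3/4}\ =\ -\frac{(m^8)'}{4d^2}+o(d^{-2})\,\eta^{-3/4}.
\]
Now $\Delta$ is the derivative of $\int\log(z-y)\dd(\mu-\sigma)(y)$. By symmetry this integral is real at $z=4i$, as is $m^8$. Integrating from $4i$ to $x+4i$ and then down to $z=x+id^{-3}$ gives
\begin{equation}\label{eq:smoothed}
\int a_z\dd(\mu-\sigma)\ =\ -\frac{\im m(z)^8}{4d^2}+o(d^{-2}).
\end{equation}

It remains to remove the smoothing. Since $s$ is bounded on $\mathcal D$, we have $\mu([x-\eta,x+\eta])\le2\eta|s(x+i\eta)|=O(\eta)$ for $d^{-3}\le\eta\le4$, and the same holds for $\sigma$. Also
\[
|a_z(y)-\pi1_{y>x}|\ =\ O\big(1/(1+d^3|x-y|)\big).
\]
Summing over dyadic ranges of $|x-y|$, we may replace $a_z$ by $\pi1_{y>x}$ in \eqref{eq:smoothed} at a cost of $O(d^{-3}\log d)$. The function $m$ extends continuously to the real axis, where it equals $e^{-i\theta}$ at $2\cos\theta$ and is real outside $[-2,2]$. This proves the claim for $|x|\le3$. For $|x|>3$ it follows from the cases $x=\pm3$ by monotonicity.
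\end{proof}

\section{The lower bound}\label{sec:lower}

We now let $d\to\infty$ along an arbitrary sequence of graphs $G$ and symmetric weight distributions $\w$. Let $\w'$ be the law of $w1_{X\le1}$, and write $\mu=\mu_{G,\w}$ and $\mu'=\mu_{G,\w'}$. Define
\[
\phi_1=t_1-1,\qquad\phi_2=t_2-\frac2d,\qquad\phi_3=t_3+r_3-\frac5{d^2},\qquad\phi_j=t_j+r_j\quad(j\ge4).
\]
We measure all errors against
\[
\Theta\ =\ |\phi_1|+|\phi_2|+t_3+h+r_3+r_4.
\]
Note that $\Theta\ge r_4\ge d^{-2}$, and that $|\phi_j|\le6\Theta$ for all $j$.

\subsection{The Chebyshev moments}

\begin{lem}[Chebyshev Expansion]\label{lem:cheb}
If $\Theta\le1$, then for each $j\ge1$
\[
\int P_{2j}\dd(\mu'-\sigma)\ =\ \phi_j+O_j(\Theta^{3/2}).
\]
\end{lem}

\begin{proof}
By the Moment Expansion Lemma of \cite{GKMN}, the $2k$th moment of $T_d\w'$ is the sum, over tree shapes of length $2k$, of $\prod_e(1-\alpha_e/d)\,t_{n_e}$. Here $\alpha_e$ counts the edges adjacent to $e$ which are first crossed before $e$. We regard this sum as a polynomial in $1/d$, which is at most $\Theta^{1/2}$, and in $\phi_1,\phi_2,t_3,t_4,\dots$, which are at most $\Theta$ in absolute value.

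Its constant term is the Catalan number $\frac1{k+1}\binom{2k}k$. The coefficient of $\phi_1$ is $k$ times this, namely $\binom{2k}{k-1}$. The coefficients of $\phi_2,t_3,t_4,\dots$ are given by Lemma \ref{lem:core}. Thus there are constants $U_k$ and $V_k$ such that
\begin{equation}\label{eq:treemom}
\begin{split}
\int x^{2k}\dd(T_d\w'-\sigma)\ =\ \frac{U_k}d+\frac{V_k}{d^2}&+\sum_{j=1}^2\binom{2k}{k-j}\phi_j\\
&+\sum_{j\ge3}\binom{2k}{k-j}t_j+O(\Theta^{3/2}),
\end{split}
\end{equation}
where binomial coefficients with a negative lower entry vanish.

To find the constants, we evaluate the polynomial for $w=\xi/\sqrt d$ with $\xi\sim\sigma$. In this case $\phi_1=\phi_2=0$, $t_3=5/d^2$, and $t_j=O(d^{-3})$ for $j\ge4$. The $d$-regular tree has norm $2\sqrt{d-1}$, so $T_d\w$ is supported in $[-4,4]$. Integrating Proposition \ref{prop:upper} by parts gives $\int P_{2j}\dd(T_d\w-\sigma)=2d^{-2}1_{j=4}+o(d^{-2})$. Since
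\begin{equation}\label{eq:power}
x^{2k}\ =\ \binom{2k}k+\sum_{j=1}^k\binom{2k}{k-j}P_{2j}(x),
\end{equation}
we conclude that $U_k=0$ and $V_k=2\binom{2k}{k-4}-5\binom{2k}{k-3}$. (The value $V_4=-38$ can also be read from the formula for $M_8$.)

Finally we add Lemma \ref{lem:cycles} to \eqref{eq:treemom}. Its errors are $O(\Theta^{3/2})$, as $q\le\Theta$ and $t_2\le3\Theta^{1/2}$, and we may replace $t_1^k$ by $1$. The term $2\binom{2k}{k-4}$ in $V_k$ turns $q_4$ into $r_4$, and we obtain
\[
\int x^{2k}\dd(\mu'-\sigma)\ =\ \sum_{j=1}^k\binom{2k}{k-j}\phi_j+O(\Theta^{3/2}).
\]
The lemma follows from \eqref{eq:power} by induction on $k$.
\end{proof}

\subsection{Removing all assumptions on the size of the weights}

We first show that any reasonable competitor has $\Theta\to0$. We then compute the effect of the weights with $X>1$, which we call \emph{heavy}.

\begin{lem}[Lindeberg Condition]\label{lem:lind}
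If $L(\mu)\to0$, then $\Theta\to0$.
\end{lem}

\begin{proof}
The hypothesis implies that $\mu\to\sigma$ weakly. Let $H_1$ be obtained from $H$ by deleting a set of edges, chosen using only the absolute values of the weights and independent randomness. By symmetry, $H_2=2H_1-H$ has the same law as $H$. Since $H_1=(H+H_2)/2$, Weyl's inequality shows that $H_1$ has no more eigenvalues above $2$ than $H$ and $H_2$ have together. Therefore
\begin{equation}\label{eq:sub}
\frac1N\,\E\,\#\{\text{eigenvalues of $H_1$ above }2\}\ \le\ 2\mu((2,\infty))\ \to\ 0.
\end{equation}

We claim that $d\,\PP(X>\delta)\to0$ for each fixed $\delta>0$. If not, this quantity is at least some $c\in(0,1)$ along a subsequence. Keep only edges with $X>\delta$, and thin them so that each edge is kept independently with probability exactly $c/d$. Fix $k\ge2$ with $k\delta>4$. A given vertex is the center of a component which is a star with $k$ edges with probability at least
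\[
\binom dk\Big(\frac cd\Big)^k\Big(1-\frac cd\Big)^{(k+1)d},
\]
and this has a positive limit. Each such star has an eigenvalue above $\sqrt{k\delta}>2$, contradicting \eqref{eq:sub}. This proves the claim, and in particular $h\to0$.

Next keep only edges with $X\le1$, each with probability $\min(1,2/t_1)$. The new parameters satisfy $\tilde t_1=\min(t_1,2)$ and $\tilde t_2\le2\delta+d\,\PP(X>\delta)$ for every $\delta$, so $\tilde t_2\to0$. Pass to a subsequence along which $\tilde t_1\to t$. Lemma \ref{lem:wigner} and \eqref{eq:sub} force $t\le1$, so for large $d$ no thinning took place. By \eqref{eq:rank} we have $\mu'\to\sigma$, and hence $t=1$. Thus $t_1\to1$ and $t_3\le t_2\to0$. As $r_3,r_4\le1/d$, we are done.
\end{proof}

For $z$ in the upper half-plane put $u=m(z)^2$, which ranges over the open unit disc with $[0,1)$ removed. We use the principal value of $\arg(1-Xu)$.

\begin{lem}[Heavy Edges]\label{lem:heavy}
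If $\Theta\to0$, then for each fixed $z$
\[
\int a_z\dd(\mu-\mu')\ =\ \frac d2\,\E[\arg(1-Xu);X>1]+o(h).
\]
\end{lem}

\begin{proof}
For $0\le\tau\le1$, form $H_\tau$ from $H$ by keeping each heavy edge independently with probability $\tau$, and keeping all other edges. The law of each of the $Nd/2$ weights is an affine function of $\tau$, so
\[
\frac{\mathrm d}{\mathrm d\tau}\,\frac1N\E\operatorname{Tr}a_z(H_\tau)\ =\ \frac h2\,\E D_\tau.
\]
To define $D_\tau$, choose an edge $e$ uniformly, and let $H_\tau^e$ be $H_\tau$ with the weight of $e$ set to $0$. Then $D_\tau$ is the change in $\operatorname{Tr}a_z(H_\tau^e)$ when $e$ is given an independent weight $w$ conditioned on $w^2>1$. By the rank inequality, $|D_\tau|\le2\pi$. It therefore suffices to show that $D_\tau-\arg(1-w^2u)\to0$ in probability for each $\tau$.

Let $B$ be the $2\times2$ block of $(z-H_\tau^e)^{-1}$ at the endpoints of $e$. We claim that $B\to mI$ in probability. The weight of $e$ in $H_\tau$ tends to $0$ in probability, so by the resolvent identity we may use $(z-H_\tau)^{-1}$ instead. Its rows have Euclidean norm at most $1/\eta$, so its off-diagonal entry at $e$ has mean square at most $1/(d\eta^2)$. It differs from $(z-H_0)^{-1}$ by a matrix of norm at most $2/\eta$ and expected rank at most $Nh$. Bounding the diagonal by the trace norm, we see that the diagonal entries of the two resolvents differ by at most $2h/\eta$ on average. Those of $(z-H_0)^{-1}$ tend to $m$ by Lemma \ref{lem:wigner}, and the claim follows.

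Giving $e$ the weight $y$ multiplies $\det(z-H_\tau^e)$ by $1-2yB_{12}-y^2\det B$. Thus $D_\tau$ is the change in the argument of this factor as $y$ goes from $0$ to $w$. Since $u\notin[0,\infty)$, we have $|1-y^2u|\ge c_z(1+y^2)$ for some $c_z>0$. The factor therefore equals $(1-y^2u)(1+O_z(\|B-mI\|))$, uniformly in $y\in\R$. When $B$ is close to $mI$, this gives $D_\tau=\arg(1-w^2u)+O_z(\|B-mI\|)$, as required.
\end{proof}

\begin{lem}[Linearization]\label{lem:lin}
Suppose that $\Theta\to0$ and $L(\mu)=O(\Theta)$. Then for each fixed $z$
\begin{equation}\label{eq:master}
2\int a_z\dd(\mu-\sigma)\ =\ -\sum_{j\ge1}\frac{\phi_j}j\im u^j+d\,\E[\arg(1-Xu);X>1]+o(\Theta).
\end{equation}
Moreover, for each fixed $j$ there is a constant $C_j$, depending only on $j$, such that
\begin{equation}\label{eq:phibound}
|\phi_j|\ \le\ C_j\,(L(\mu)+h)+o(\Theta).
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:rank} we have $L(\mu')\le L(\mu)+h=O(\Theta)$. We first control the tails of $\mu'$. The function $\min(P_{2j},2)$ agrees with $P_{2j}$ on $[-2,2]$, and its Lipschitz constant and total variation are $O(j^2)$. By Lemma \ref{lem:cheb},
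\[
\limsup_{d\to\infty}\ \frac1\Theta\int(P_{2j}-2)_+\dd\mu'\ =\ O(j^2).
\]
Fix $b>2$ and $n\ge0$. The supremum of $|y|^n/(P_{2j}(y)-2)$ over $|y|>b$ decays exponentially as $j\to\infty$, and so $\int_{|y|>b}|y|^n\dd\mu'=o(\Theta)$. Given a fixed $C^1$ function $f$ of polynomial growth, we compare it with the continuous function which equals $f$ on $[-b,b]$ and is constant on either side. This gives
\begin{equation}\label{eq:C1}
\Big|\int f\dd(\mu'-\sigma)\Big|\ \le\ 2b\,L(\mu')\max_{[-b,b]}|f'|+o(\Theta).
\end{equation}
Taking $f=P_{2j}$ and $b=3$ proves \eqref{eq:phibound}.

Now choose $2<b<|m|+1/|m|$. If $y=\zeta+1/\zeta$, then $z-y=(1-m\zeta)(1-m/\zeta)/m$. Hence
\[
a_z(y)\ =\ -\arg m-\sum_{n\ge1}\frac{\im m^n}n\,P_n(y),
\]
and the series converges in $C^1[-b,b]$. The odd terms integrate to $0$, as $\mu'$ and $\sigma$ are symmetric. Apply Lemma \ref{lem:cheb} to the terms with $n\le2J$, and apply \eqref{eq:C1} to the difference between $a_z$ and this partial sum. Divide by $\Theta$, let $d\to\infty$, and then let $J\to\infty$. Since $|\phi_j|\le6\Theta$, we get
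\[
2\int a_z\dd(\mu'-\sigma)\ =\ -\sum_{j\ge1}\frac{\phi_j}j\im u^j+o(\Theta).
\]
Adding Lemma \ref{lem:heavy} proves \eqref{eq:master}.
\end{proof}

\subsection{An alternating test function}

The error in Proposition \ref{prop:upper} has four extrema in $(0,2)$, with alternating signs. As in Chebyshev's theory of best approximation, we test against these four points. The following identity shows that weights of every size then contribute with the same sign.

\begin{lem}[Alternation]\label{lem:alt}
Let $0<\rho<1$. For $n=0,1,2,3$ put $\varphi_n=(2n+1)\pi/8$ and $u_n=\rho e^{-i\varphi_n}$. Then $\sum_n(-1)^n\sin j\varphi_n=0$ for $j=1,2,3$, and for all real $x$
\[
\sum_{n=0}^3(-1)^n\arg(1-xu_n)\ =\ \arctan(\rho^4x^4).
\]
\end{lem}

\begin{proof}
The sum $\sum_{n=0}^3(-1)^n\sin j\varphi_n$ is half the imaginary part of the geometric sum
\[
\sum_{n=0}^7(-1)^ne^{ij(2n+1)\pi/8}.
\]
It equals $4(-1)^l$ if $j=4(2l+1)$, and vanishes otherwise. For $|x|\le1$ the identity now follows from the series $\arg(1-xu_n)=\sum_j(\rho x)^j\sin(j\varphi_n)/j$. Both sides are real-analytic on $\R$, since $1-xu_n$ never meets $(-\infty,0]$. So the identity holds for all $x$.
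\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:graphs}]
It is enough to treat an arbitrary sequence, and we may pass to subsequences. If $L(\mu)/r_4\to\infty$, then the bound on $L$ and the first inequality in \eqref{eq:graphs} are immediate, as $K\ge L$ and $\arctan(x^4)\le x^4$. So assume that $L(\mu)=O(r_4)$. Then $L(\mu)\to0$ and $L(\mu)=O(\Theta)$, so Lemmas \ref{lem:lind} and \ref{lem:lin} apply.

Choose $z_n$ with $m(z_n)^2=u_n$, and let $f_\rho=\sum_{n=0}^3(-1)^na_{z_n}$. Take the alternating sum of \eqref{eq:master}. The coefficients of $\phi_1,\phi_2,\phi_3$ vanish, so we may replace $\phi_j$ by $t_j+r_j$ for every $j$. Summing the series and using Lemma \ref{lem:alt}, we obtain
\begin{equation}\label{eq:key}
2\int f_\rho\dd(\mu-\sigma)\ =\ d\,\E\arctan(\rho^4X^4)+\int\arctan(\rho^4x^4)\dd\nu_G+o(\Theta).
\end{equation}
Both main terms are non-negative.

We first use this to bound $\Theta$. In what follows $C$ denotes an absolute constant. With $\rho=1/2$, \eqref{eq:key} gives $h+r_4\le CL(\mu)+o(\Theta)$. By \eqref{eq:phibound} the same bound holds for $|\phi_1|$, $|\phi_2|$ and $|\phi_3|$, and hence for $t_3+r_3\le|\phi_3|+5r_4$. Adding these bounds and absorbing the error term gives, for large $d$,
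\begin{equation}\label{eq:Theta}
r_4\ \le\ \Theta\ \le\ CL(\mu)\ \le\ CK(\mu).
\end{equation}
This proves the bound on $L$.

The total variation of $f_\rho$ is at most $4\pi$, so the left side of \eqref{eq:key} is at most $8\pi K(\mu)$. By concavity, $\arctan(\rho^4y)\ge\rho^4\arctan y$ for $y\ge0$. The error term is $o(K(\mu))$ by \eqref{eq:Theta}, and $\rho<1$ is arbitrary. Therefore
\begin{equation}\label{eq:final}
(8\pi+o(1))\,K(\mu)\ \ge\ d\,\E\arctan(X^4)+\int\arctan(x^4)\dd\nu_G,
\end{equation}
which implies the first inequality in \eqref{eq:graphs}.

For the second we use $\arctan y\ge\pi y/4$ on $[0,1]$. This settles the case $d^2r_4\to\infty$, so assume that $r_4=O(d^{-2})$. For fixed $0<\delta<1/2$ we have
\[
\int_{|x|\le\delta}x^2\dd\nu_G\ \ge\ \frac1d-\frac{r_4}{\delta^2}\ =\ \frac{1-o(1)}d,
\]
and so $\int_{|x|\le\delta}x^4\dd\nu_G\ge(1-o(1))/d^2$ by the Cauchy--Schwarz inequality. Also $\arctan(x^4)\ge(1-\delta^8)x^4$ for $|x|\le\delta$, and $r_4\ge(2d-1)/d^3$. Thus
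\[
\int\arctan(x^4)\dd\nu_G\ \ge\ \frac\pi4r_4+\Big(1-\frac\pi4-\delta^8\Big)\int_{|x|\le\delta}x^4\dd\nu_G\ \ge\ \frac{1+\pi/4-\delta^8-o(1)}{d^2}.
\]
Letting $\delta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Positivity for fixed $d$ is Lemma \ref{lem:exact}. By Proposition \ref{prop:upper}, condition \eqref{eq:opt} implies $K(T_d\w)\sim1/(4\pi d^2)$, and rescaled semi-circular weights satisfy \eqref{eq:opt}.

Now take any sequence of weight distributions. As $T_d\w$ depends only on the law of $X$, we may assume that they are symmetric. There are $d$-regular graphs of arbitrarily large girth \cite{ES}, so for each $d$ we can choose $G$ of girth greater than $6$ with $|K(\mu_{G,\w})-K(T_d\w)|\le d^{-3}$. For these graphs
\[
r_3=r_5=0,\qquad r_4\sim2/d^2,\qquad r_j\le r_6=O(d^{-3})\quad(j\ge6).
\]
Thus $\int\arctan(x^4)\dd\nu_G\sim2/d^2$, and Theorem \ref{thm:graphs} gives $K(T_d\w)\ge(1-o(1))/(4\pi d^2)$.

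Suppose finally that $K(T_d\w)\sim1/(4\pi d^2)$. Then $L(\mu)=O(r_4)$, so \eqref{eq:master}, \eqref{eq:Theta} and \eqref{eq:final} all apply. The last two give $\Theta=O(d^{-2})$ and $t_4+h=o(d^{-2})$. It follows that $d^2\phi_4\to2$, and that $d^2\phi_j\to0$ uniformly for $j\ge5$. Let $(\beta_1,\beta_2,\beta_3)$ be any limit point of the bounded sequence $d^2(\phi_1,\phi_2,\phi_3)$, and put
\[
F(\varphi)\ =\ \sum_{j=1}^3\frac{\beta_j}j\sin j\varphi.
\]
The left side of \eqref{eq:master} is at most $2\pi K(\mu)$ in absolute value. Take $u=\rho e^{-i\varphi}$, multiply by $d^2$, let $d\to\infty$, and then let $\rho\to1$. We obtain
\[
\big|F(\varphi)+\tfrac12\sin4\varphi\big|\ \le\ \tfrac12\qquad(0<\varphi<2\pi).
\]
Since $\sin4\varphi_n=(-1)^n$, this gives $(-1)^nF(\varphi_n)\le0$ for $n=0,1,2,3$. These four numbers sum to $0$ by Lemma \ref{lem:alt}, so $F$ has four zeros in $(0,\pi)$. But $F(\varphi)/\sin\varphi$ is a polynomial of degree at most $2$ in $\cos\varphi$, and hence $F=0$. Thus $\phi_1$, $\phi_2$ and $\phi_3$ are $o(d^{-2})$, which completes the proof of \eqref{eq:opt}.
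\end{proof}

\end{document}
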